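# Sharp regret bounds for bandit convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in dimension $d$ over $T$ rounds against an adaptive adversary. We give an explicit algorithm whose regret is $O\big(d\sqrt{T\log T\,(d+\log\log T+\log(1/\delta))}\big)$ with probability $1-\delta$. We also show that on every convex body, every algorithm suffers regret $\Omega(d^{3/2}\sqrt{T\log T})$ once $T\ge d^{10}$. At fixed confidence the two bounds agree up to a universal constant, unless $T$ is more than doubly exponential in $d$.

## 1 Introduction

In bandit convex optimization (BCO), a learner picks points from a convex body while an adversary picks convex losses. The learner sees each loss only at the point it picked. It is judged by its regret against the best fixed point.

Hazan and Li [14] gave the first algorithm with $\tilde O(\sqrt T)$ regret for this problem. Their bound, which holds with probability $1-\delta$ against an adaptive adversary, is
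$$2^{d^4}(\log T)^{2d}\log(1/\delta)\sqrt T .$$
The exponent of $d$ is now known to be $3/2$, but the order of the regret has remained open. At fixed confidence and for $T\ge d^{10}$, the best bounds we know of are a lower bound [21] and an upper bound [15] of orders
$$\frac{d^{3/2}\sqrt T}{\log d}\qquad\text{and}\qquad d^{3/2}\sqrt T\,\log T\,\sqrt{\min\{d,\log T\}} .$$

We improve both. All constants below are universal.

1. We give an explicit algorithm that, on any convex body and with probability $1-\delta$, has regret
$$O\Big(d\sqrt{T\log T\,\big(d+\log\log T+\log(1/\delta)\big)}\Big).$$
2. On every convex body, for $T\ge d^{10}$, we construct an adversary that forces regret $\Omega(d^{3/2}\sqrt{T\log T})$ with probability at least $4/5$.
3. Hence the minimax regret is $\Theta(d^{3/2}\sqrt{T\log T})$. This holds at confidence $1-\delta$ for $e^{-d}\le\delta\le3/4$ and $d^{10}\le T\le e^{e^d}$. It holds in expectation for $d^{10}\le T\le e^d$.

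**What remains open?** Our algorithm is not computationally efficient. For fixed $d$ and $T\to\infty$, our bounds differ by a factor $\sqrt{\log\log T}$ at fixed confidence and $\sqrt{\log T}$ in expectation. Our lower bound uses adaptivity, so it does not settle the oblivious case.

### 1.1 Prior work

Bubeck, Eldan and Lee [5] made the bound of [14] polynomial in $d$. Lattimore [18] proved that $\tilde O(d^{5/2}\sqrt T)$ is attainable for oblivious losses, and Fokkema et al. [10] obtained $\tilde O(d^{7/2}\sqrt T)$ with an online Newton method. The rate $\tilde O(d^{3/2}\sqrt T)$ is due to Bakhtiari et al. [1] and to [21]. The closest upper bound to ours is that of He and Zhang [15], displayed above, whose algorithm is efficient. For $d^4\le T\le e^d$ we improve it by a factor $\log T$. For fixed $d$ and $\delta$ we improve it from $\sqrt T\log T$ to $\sqrt{T\log T\log\log T}$.

Rajaraman and Han [22] proved a lower bound of order $d^{4/3}\sqrt T$ for stochastic losses. The lower bound of [21] displayed above holds for large $d$ and $T\ge d^{10}$. He and Zhang proved $\Omega(d\sqrt{T\log(1/\delta)})$ for $T\ge d^3\log(1/\delta)$. On an interval, Gao and Gao [12] showed that the minimax expected regret is $\Theta(\sqrt{T\log T})$. We quote [12] and [21] as they are reported in [15].

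We use several earlier ideas.

- Shrinking an ellipsoid over epochs comes from [14], and running multiplicative weights through a kernel comes from [5]. Estimation by integration by parts goes back to [9].
- Paying for estimation error with a bonus appears in [5, 19, 23]. The lift to a cone also appears in [19].
- The change of variables in Section 4 is of the kind used by Barthe [3].
- Section 5 combines online chaining [6, 11], entropic projection onto flows [17], and second-order corrections [7, 8].
- The lower bound uses the hidden-minimizer quadratic of [2], as does [21], together with the optimality conditions of rate–distortion theory [4].

### 1.2 Paper structure

Section 2 fixes notation, and Section 3 describes the obstacles. Sections 4 and 5 develop the exploration kernel and the chaining lemma. Section 6 gives the algorithm and the main theorems, and Section 7 completes the analysis. Section 8 proves the lower bound.

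## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior. In round $t$ the adversary chooses a convex $f_t:\mathcal K\to[0,1]$, possibly at random and depending on the past. The learner then draws $x_t\in\mathcal K$ and observes $f_t(x_t)$. The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
We write $\mathbb E_t$ for expectation given the past and $f_t$, $|a|$ for the Euclidean norm, and $\|a\|_S=\sqrt{a^\top Sa}$. The letters $c,C$ denote positive universal constants.

**Lifting.** Put $n=d+1$. Until Section 8, we identify $\mathcal K$ with $\{1\}\times\mathcal K\subset\mathbb R^n$ and write $a_0$ for the first coordinate of $a\in\mathbb R^n$. A loss $f$ extends to the cone over $\mathcal K$ as the convex, positively homogeneous function $F(y)=y_0f(y/y_0)$. At interior points where $F$ is differentiable,
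$$\langle\nabla F(y),y\rangle=F(y),\qquad \langle\nabla F(y),u\rangle\le f(u)\quad(u\in\mathcal K).\tag{1}$$

**Comparators.** By compactness there is a finite $\mathcal U\subset\mathcal K$ that spans $\mathbb R^n$ and meets $(1-1/T)x+\mathcal K/T$ for every $x\in\mathcal K$. By convexity, competing with $\mathcal U$ instead of $\mathcal K$ changes the regret by at most $1$.

By the Kiefer–Wolfowitz theorem [16], some distribution on $\mathcal U$ has a second-moment matrix $\Sigma$ with $\|u\|^2_{\Sigma^{-1}}\le n$ for all $u\in\mathcal U$. Since $\Sigma_{00}=1$, we also have $|a_0|\le\|a\|_{\Sigma^{-1}}$ for all $a$.

**Lemma 2.1 (Lewis position [20]).** To each distribution $q$ with full support on $\mathcal U$ one can associate $M=M(q)\succ0$ such that
$$\sum_uq(u)\frac{uu^\top}{\|u\|_M}=M^{-1},\qquad \sum_uq(u)\|u\|_M=n,\qquad |a_0|\le\|a\|_M\quad(a\in\mathbb R^n).$$

*Proof.* Let $M=A^2$, where $A\succ0$ minimizes the strictly convex, coercive function $\sum_uq(u)|Au|-\log\det A$. Differentiating with respect to $M$ gives the first identity. Multiplying it by $M$ and taking traces gives the second.

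Let $\gamma^2=(M^{-1})_{00}$, so that $|a_0|\le\gamma\|a\|_M$. Since $u_0=1$ on $\mathcal U$, we get $\gamma^2=\sum_uq(u)/\|u\|_M\le\gamma$. ∎

Given $S_0\succ0$, call $S$ *admissible* if $S\succeq S_0$ and $\det S\le25^n\det S_0$.

**Lemma 2.2 (Grids).** For each $j\ge1$ there is a set $\mathcal N_j\subset\mathbb R^n$ with $\log|\mathcal N_j|\le Cnj$ and the following property. If $S$ is admissible and $\|b\|_S\le1$, then $\|a-b\|_S\le2^{-j}$ for some $a\in\mathcal N_j$.

*Proof.* The ellipsoid $\{a:\|a-b\|_S\le2^{-j}\}$ lies in $\{a:\|a\|_{S_0}\le2\}$ and fills at least a fraction $\varepsilon=(10\cdot2^j)^{-n}$ of its volume. The $\varepsilon$-net theorem [13] says that in a class of VC dimension $D$, all sets of probability at least $\varepsilon$ can be hit with $O((D/\varepsilon)\log(D/\varepsilon))$ points. For ellipsoids, $D=O(n^2)$. ∎

## 3 The insufficiency of Gaussian exploration and a fixed grid

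This section is motivation and is not used in the proofs. Two features of the usual approaches cost logarithmic factors.

1. Gaussians fit some bodies poorly. A standard Gaussian lands in a regular simplex with constant probability only if the inradius is at least of order $\sqrt{\log d}$. Gaussian tails also limit how strongly an estimator can reweight the samples.
2. A grid fine enough for the whole game has entropy of order $d\log T$. The learner may also have to zoom through $\log T$ scales. In a direct analysis these two logarithms multiply.

To avoid the first loss, we explore by randomly reweighting the learner's own distribution and playing the resulting barycenter. To avoid the second, we work in epochs during which an ellipsoid changes volume by only $e^{O(d)}$. Chaining then reduces the entropy of an epoch to $O(d)$, and only the ellipsoid is passed to the next epoch.

## 4 Geometry of the exploration kernel

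Fix $q$ with full support on $\mathcal U$, and let $M=M(q)$. Put $\hat a=M^{1/2}a/\|a\|_M$ for $a\neq0$, and $\nu(u)=q(u)\|u\|_M$. Lemma 2.1 gives
$$\sum_u\nu(u)\hat u\hat u^\top=I.\tag{2}$$
Define the following functions of $\xi\in\mathbb R^n$:
$$z_a=\langle\xi,\hat a\rangle,\qquad \omega_a=1+\tfrac12\arctan z_a\in[\tfrac15,\tfrac95],\qquad y=\sum_uq(u)\omega_uu,$$
$$G=\sum_u\nu(u)\frac{\hat u\hat u^\top}{1+z_u^2},\qquad H=\frac12\sum_u\nu(u)\log(1+z_u^2).$$
Let $\mu$ be the probability measure with density proportional to $e^{-10H}\det G$. In this section $\|\cdot\|_p$ is the norm of $L^p(\mu)$.

**Lemma 4.1 (Moments).** The measure $\mu$ is well defined and symmetric. For $v\in\mathbb R^n$ and $h_v=v^\top G^{-1}v$,
$$\|\langle\xi,v\rangle\|_6\le|v|,\qquad \|h_v\|_3\le2|v|^2.$$

*Proof.* The map $Y(\xi)=\sum_u\nu(u)\arctan(z_u)\hat u$ has Jacobian $G\succeq I/(1+|\xi|^2)$. It is therefore strictly monotone, and a diffeomorphism onto a bounded open set $\Omega$. Under $\mu$, the variable $Y$ has density proportional to $e^{-10H}\le1$ on $\Omega$, so $\mu$ is well defined. Symmetry is clear.

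Since $\nabla_\xi H=G\xi$, we have $\nabla_YH=\xi$. Also $\log(1+\lambda r)\ge\lambda\log(1+r)$ for $\lambda\in[0,1]$ and $r\ge0$, so (2) gives
$$e^{-10H}\le(1+|\xi|^2)^{-5}.$$
In particular $\mathbb E_\mu|\xi|^6<\infty$.

Let $\Phi$ be locally Lipschitz on $\Omega$ with $|\Phi|+|\nabla_Y\Phi|=O((1+|\xi|)^6)$. As $Y\to\partial\Omega$ we have $|\xi|\to\infty$. Hence $\Phi e^{-10H}$, extended by zero, is Lipschitz with compact support, and its directional derivatives integrate to zero. That is,
$$\mathbb E_\mu\langle\nabla_Y\Phi,v\rangle=10\,\mathbb E_\mu[\Phi\langle\xi,v\rangle].\tag{3}$$

Now let $|v|=1$ and $w=G^{-1}v$. By (2) and Cauchy–Schwarz,
$$h_v=\sum_u\nu(u)\langle\hat u,v\rangle\langle\hat u,w\rangle\le\Big(\sum_u\nu(u)\langle\hat u,v\rangle^2(1+z_u^2)\Big)^{1/2}(w^\top Gw)^{1/2}.$$
Since $w^\top Gw=h_v$, this bounds $h_v$ by a fixed convex combination of the variables $1+z_u^2$. So $\|h_v\|_3\le1+\gamma$, where $\gamma=\sup_{|v|=1}\|\langle\xi,v\rangle^2\|_3<\infty$.

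Apply (3) with $\Phi=\langle\xi,v\rangle^5$, followed by Hölder's inequality:
$$10\,\mathbb E_\mu\langle\xi,v\rangle^6=5\,\mathbb E_\mu[\langle\xi,v\rangle^4h_v]\le5\gamma^2(1+\gamma).$$
Taking the supremum over $v$ gives $10\gamma^3\le5\gamma^2(1+\gamma)$, so $\gamma\le1$. ∎

By symmetry $\mathbb E_\mu\omega_a=1$, and hence $\mathbb E_\mu y_0=1$.

**Definition 4.2 (Kernel of $q$).** Draw $\xi$ from the probability measure $y_0\,\mu(d\xi)$ and play $x=y/y_0\in\mathcal K$. After observing $f(x)$, form
$$r(a)=f(x)\big(a_0-\kappa(a)\big),\qquad \kappa(a)=\|a\|_M\Big(20z_a\omega_a-\frac{h_{\hat a}}{1+z_a^2}\Big),\qquad\kappa(0)=0.$$

**Lemma 4.3 (Kernel).** The function $r$ is positively homogeneous on $\mathbb R^n$. For every convex $f:\mathcal K\to[0,1]$, with $C_0=2\cdot86^2$:

1. $\mathbb Er(u)\ge\mathbb Ef(x)-f(u)$ for all $u\in\mathcal K$.
2. $\sum_uq(u)\,\mathbb Er(u)=0$.
3. $\mathbb E(r(a)-r(b))^2\le C_0\|a-b\|_M^2$ for all $a,b\in\mathbb R^n$.

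*Proof.* Homogeneity is immediate. Since $\omega_u\in[1/5,9/5]$, the point $y$ stays in a compact subset of the interior of the cone, where $F$ is Lipschitz. Also $M^{1/2}y-Y/2$ is constant. Applying (3) with $\Phi=\omega_aF(y)$ and $v=\hat a$ gives
$$\mathbb E_\mu\Big[\frac{\omega_a\langle\nabla F(y),a\rangle}{2\|a\|_M}+\frac{F(y)h_{\hat a}}{2(1+z_a^2)}\Big]=10\,\mathbb E_\mu[F(y)\omega_az_a].$$
Therefore
$$\mathbb E[f(x)\kappa(a)]=\mathbb E_\mu[F(y)\kappa(a)]=\mathbb E_\mu[\omega_a\langle\nabla F(y),a\rangle].$$
For $a=u\in\mathcal K$, the right side is at most $f(u)$ by (1), because $\omega_u$ is positive with mean one. Its average under $q$ is $\mathbb E_\mu\langle\nabla F(y),y\rangle=\mathbb E_\mu F(y)=\mathbb Ef(x)$. This proves parts 1 and 2.

For part 3, write $\kappa(a)=\|a\|_M\,\tilde\kappa(\hat a)$. Lemma 4.1 gives $\|\tilde\kappa(v)\|_2\le38$ for unit $v$. The function $20z(1+\frac12\arctan z)$ is $41$-Lipschitz, and $1/(1+z^2)$ is $1$-Lipschitz and at most $1$. For unit $v,w$ we have $|h_v-h_w|\le\sqrt{h_{v-w}h_{v+w}}$, so $\|h_v-h_w\|_2\le4|v-w|$. Hence
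$$\|\tilde\kappa(v)-\tilde\kappa(w)\|_2\le41|v-w|+4|v-w|+\|h_v\|_3\,\|\langle\xi,v-w\rangle\|_6\le47|v-w|.$$
The identity
$$\|a-b\|_M^2=(\|a\|_M-\|b\|_M)^2+\|a\|_M\|b\|_M|\hat a-\hat b|^2$$
now gives $\|\kappa(a)-\kappa(b)\|_2\le85\|a-b\|_M$. Finally, use $|a_0-b_0|\le\|a-b\|_M$, $|f|\le1$ and $y_0\le2$. ∎

## 5 The chaining lemma

This section treats a single epoch as an abstract game. Fix $S_0\succ0$ and $k\ge n$. The game has rounds $t=1,\dots,N$, where $N$ is a bounded stopping time.

In round $t$, a procedure announces a distribution $q_t$ on $\mathcal U$. It is given an admissible matrix $S_t\succeq S_{t-1}$ and a function $v_t:\mathbb R^n\to[0,\infty)$, both fixed under $\mathbb E_t$. It then observes a random, positively homogeneous $g_t:\mathbb R^n\to\mathbb R$. We assume that for all $a,b$:

- **(A)** $\sum_uq_t(u)\,\mathbb E_tg_t(u)=0$.
- **(B)** $\mathbb E_t(g_t(a)-g_t(b))^2\le v_t(a-b)$.
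- **(C)** $v_t(a)\le\|a\|^2_{S_{t-1}}/(72k)$ and $\sum_{t\le N}v_t(a)\le C_1\|a\|_{S_N}^2$.

**The graph.** The *leaves* are the points $2^{-i}u/\|u\|_{S_0}$ with $u\in\mathcal U$ and $0\le i\le3n$. Choose $J\ge2$ so that there are at most $e^{nJ}$ leaves. Layer $0$ is $\{0\}$, layer $j$ is $\mathcal N_j$ for $1\le j<J$, and layer $J$ consists of the leaves.

Let $E_j$ consist of all edges from layer $j-1$ to layer $j$, so that $\log|E_j|\le Cnj$. An edge $e=(a,b)\in E_j$ has learning rate $\eta_e=2^j\sqrt k$. It is *$S$-short* if $\|a-b\|_S\le3\cdot2^{-j}$. For nonnegative vectors indexed by edges, put
$$D(P\|w)=\sum_e\frac1{\eta_e}\Big(P(e)\log\frac{P(e)}{w(e)}-P(e)+w(e)\Big).$$

**Algorithm 1: Chain$(S_0)$.** Start with $w_1(e)=1/|E_j|$ for $e\in E_j$. In round $t$:

1. Let $\mathcal P_t$ be the convex hull of the indicator vectors of paths from layer $0$ to layer $J$ whose edges are all $S_{t-1}$-short. Set $P_t=\arg\min_{P\in\mathcal P_t}D(P\|w_t)$.
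2. Let $P_t(\ell)$ be the flow into leaf $\ell$. Announce $q_t(u)\propto\sum_{\ell:\,\ell=\ell_0u}\ell_0P_t(\ell)$.
3. On $S_{t-1}$-short edges $e=(a,b)$, put $X_t(e)=\eta_e(g_t(b)-g_t(a))$ and $V_t(e)=\eta_e^2v_t(b-a)$. On other edges put $X_t(e)=V_t(e)=0$.
4. Let $\tilde X_t(e)$ be $X_t(e)$ clipped to $[-1/4,1/4]$. Set $m_t(e)=1+\tilde X_t(e)-2V_t(e)$ and $w_{t+1}(e)=P_t(e)m_t(e)$.

**Lemma 5.1 (Chaining).** Every $q_t$ has full support. With probability at least $1-2e^{-k}$,
$$\sum_{t\le N}\mathbb E_tg_t(u)\le C_2\sqrt k\,\|u\|_{S_N}\qquad\text{for all }u\in\mathcal U,$$
where $C_2$ depends only on $C_1$.

*Proof.* **Step 1: short paths.** Let $S$ be admissible and $u\in\mathcal U$. Since $1\le\|u\|_S/\|u\|_{S_0}\le5^n$, some leaf $\ell$ on the ray of $u$ has $1/2\le\|\ell\|_S\le1$. By Lemma 2.2, each layer $j$ contains a point within $S$-distance $2^{-j}$ of $\ell$. Taking $\ell$ itself in the last layer, these points form an $S$-short path to $\ell$.

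**Step 2: a deterministic inequality.** By (C), $V_t(e)\le1/8$, so $m_t(e)\ge1/2$. The sets $\mathcal P_t$ decrease with $t$.

Let $P^*\in\mathcal P_t$ have $D(P^*\|w_t)<\infty$. Then $P_t$ is positive on the support of $P^*$, since otherwise moving toward $P^*$ would decrease $D(\cdot\|w_t)$ at an infinite rate. First-order optimality gives $D(P^*\|P_t)\le D(P^*\|w_t)$. Hence
$$D(P^*\|w_{t+1})\le D(P^*\|w_t)-\sum_e\frac{P^*(e)}{\eta_e}\log m_t(e)+\frac{\bar X_t-2\bar V_t}{\sqrt k},$$
where
$$\bar X_t=\sum_j2^{-j}\sum_{e\in E_j}P_t(e)\tilde X_t(e),\qquad \bar V_t=\sum_j2^{-j}\sum_{e\in E_j}P_t(e)V_t(e).$$
By induction, every element of $\mathcal P_t$ has finite divergence from $w_t$. Together with Step 1, this shows that $q_t$ is well defined and has full support. Summing over $t$, every $S_N$-short path $e_1,\dots,e_J$ satisfies
$$\sum_j2^{-j}\sum_t\log m_t(e_j)\le\sum_j2^{-j}\log|E_j|+\sum_t(\bar X_t-2\bar V_t).\tag{4}$$

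**Step 3: concentration.** We have $|X_t(e)-\tilde X_t(e)|\le X_t(e)^2$, and $\mathbb E_tX_t(e)^2\le V_t(e)$ by (B). Without clipping, the sum defining $\bar X_t$ telescopes to $\sqrt k\sum_\ell P_t(\ell)g_t(\ell)$. This has conditional mean zero by homogeneity and (A). Thus $\mathbb E_t\bar X_t\le\bar V_t$.

Jensen's inequality gives $\mathbb E_t\bar X_t^2\le\bar V_t$. Since $|\bar X_t|\le1/4$, it follows that $\mathbb E_te^{\bar X_t}\le1+2\bar V_t$. So $\exp\sum_t(\bar X_t-2\bar V_t)$ is a supermartingale, and with probability at least $1-e^{-k}$,
$$\sum_t(\bar X_t-2\bar V_t)\le k.\tag{5}$$

Next, $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, and $\mathbb E_t(m_t(e)-1)^2\le2V_t(e)+8V_t(e)^2\le3V_t(e)$. Therefore
$$\mathbb E_t[1/m_t(e)]\le1-\mathbb E_tX_t(e)+9V_t(e).$$
Apply the same supermartingale argument to each edge and take a union bound. With probability at least $1-e^{-k}$, for every $j$ and every $e\in E_j$,
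$$\sum_t\mathbb E_tX_t(e)\le\sum_t\log m_t(e)+9\sum_tV_t(e)+\log|E_j|+j+k.\tag{6}$$

**Step 4: summing along a path.** Given $u$, take the leaf $\ell$ and the path from Step 1 with $S=S_N$. Its edges are short in every round, and (C) gives $\sum_tV_t(e_j)\le9C_1k$. Multiply (6) by $2^{-j}$, sum along the path, and use (4) and (5):
$$\sqrt k\sum_t\mathbb E_tg_t(\ell)\le k+\sum_j2^{-j}\big(2\log|E_j|+j+k+81C_1k\big)\le\tfrac12C_2k.$$
The last step uses $n\le k$. Since $u$ is a positive multiple of $\ell$, by a factor of at most $2\|u\|_{S_N}$, the lemma follows. ∎

## 6 Algorithm and statement of results

### 6.1 Algorithm statement and parameter setting

Let $C_1=2C_0+126$, and let $C_2$ be the corresponding constant of Lemma 5.1. The parameters are:

1. The universal constant $\Lambda=\max\{4C_2,\sqrt{72C_1},84\}$.
2. The logarithms $s=\log(1/\delta)$ and $L=\log\big(e+\frac{T}{d^2(d+s)}\big)$.
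3. The confidence level $k=n+s+\log(\Lambda L)$.
4. The largest step $\varepsilon=1/(\Lambda^2kn)$.
5. The initial matrix $S^\circ=\Lambda^2kn^3\Sigma^{-1}$.

**Algorithm 2.** Set $A_1=S^\circ$. In epoch $i=1,2,\dots$, set $S=A_i$ and start a new copy of Chain$(A_i)$. In each round $t$ of the epoch:

1. Obtain $q_t$ from Chain. Compute
$$M_t=M(q_t),\qquad \alpha_t=\min\Big\{1,\frac{\varepsilon}{\operatorname{tr}(S^{-1}M_t)}\Big\},\qquad \tau_t=\alpha_t\operatorname{tr}(S^{-1}M_t),\qquad S'=S+\alpha_tM_t.$$
2. Play $x_t$ from the kernel of $q_t$ and form $r_t$ as in Definition 4.2. If $\alpha_t<1$, replace $r_t$ by $0$.
3. (Bonus) Let $b_t(a)=\Lambda\sqrt k\,(\|a\|_{S'}-\|a\|_S)$ and $\bar b_t=\sum_uq_t(u)b_t(u)$.
4. Give Chain the matrix $S'$ and the functions
$$g_t(a)=r_t(a)+b_t(a)-\bar b_ta_0,\qquad v_t(a)=2C_0\alpha_t\|a\|_{M_t}^2+\frac{18\tau_t}{n}\|a\|_S^2.$$
5. Set $S=S'$. If $\det S\ge8^n\det A_i$ or $t=T$, end the epoch and put $B_i=S$ and $A_{i+1}=B_i/4+S^\circ$.

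### 6.2 Statement of main theorems

**Theorem 6.1 (Upper bound).** For every convex body, every $T\ge1$, every $\delta\in(0,1)$ and every adaptive adversary, Algorithm 2 satisfies, with probability at least $1-\delta$,
$$\mathcal R_T\le Cd\sqrt{TL\big(d+\log(L/\delta)\big)}.$$

**Theorem 6.2 (Lower bound).** For every convex body in $\mathbb R^d$ and every $T\ge d^{10}$, there is an adaptive adversary with Lipschitz losses against which every learner has $\mathcal R_T\ge0$ and
$$\mathbb P\big(\mathcal R_T\ge c\,d^{3/2}\sqrt{T\log T}\big)\ge4/5.$$

**Corollary 6.3.** Fix any convex body and $T\ge\max\{d^{10},3\}$. If $\log\log T\le d$ and $e^{-d}\le\delta\le3/4$, the least regret that can be guaranteed with probability $1-\delta$ is $\Theta(d^{3/2}\sqrt{T\log T})$. If $\log T\le d$, the minimax expected regret has the same order.

The first claim of the corollary is immediate from the theorems. For the second, take $\delta=1/T$ and use $\mathcal R_T\le T$.

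### 6.3 Running time

In each round the algorithm solves a convex program on a graph of size exponential in $d$, and samples from an explicit density on $\mathbb R^{d+1}$. We claim no improvement in running time over earlier work.

### 6.4 Analysis sketch

Chaining costs a multiple of $\|u\|_{B_i}$ in epoch $i$. The bonus repays this with enough left over to start the next epoch. In exchange, the learner pays about
$$c_t:=\Lambda\sqrt{kn\tau_t}\le1$$
in round $t$, and these payments are controlled by the growth of $\log\det S$. The following lemmas, proved in Section 7, make this precise.

**Lemma 6.4 (Size of the steps).** In every round, $0\le\bar b_t\le c_t$. In every epoch, $\sum_t\tau_t\le7n$ and the assumptions of Section 5 hold.

Let $m_*=\lceil20L\rceil\le21L$ and $W=\Lambda^2kn^2$. Let $\mathcal E$ be the event that the bound of Lemma 5.1 holds in every epoch $i\le m_*$ that is started. Applying that lemma conditionally at the start of each epoch gives $\mathbb P(\mathcal E^c)\le42Le^{-k}\le\delta/2$.

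**Lemma 6.5 (End of an epoch).** On $\mathcal E$, if epoch $m\le m_*$ ends in round $t_m$, then for all $u\in\mathcal U$,
$$\sum_{t\le t_m}\big(\mathbb E_tf_t(x_t)-f_t(u)\big)\le2\sum_{t\le t_m}c_t+mW-\frac{\Lambda\sqrt k}{4}\|u\|_{B_m}.$$

**Lemma 6.6 (Number of epochs).** On $\mathcal E$ there are fewer than $m_*$ epochs.

### 6.5 Proof of Theorem 6.1

On $\mathcal E$, Lemmas 6.4 and 6.6 give $\sum_{t\le T}\tau_t\le147nL$. By Cauchy–Schwarz,
$$\sum_{t\le T}c_t\le\Lambda n\sqrt{147kTL}.$$
By the Azuma–Hoeffding inequality, $\sum_t(f_t(x_t)-\mathbb E_tf_t(x_t))\le\sqrt{kT}$, except with probability $e^{-2k}\le\delta/2$. Lemma 6.5 now shows that, with probability at least $1-\delta$,
$$\mathcal R_T\le1+\sqrt{kT}+2\Lambda n\sqrt{147kTL}+21\Lambda^2kn^2L.$$
If $T\ge kn^2L$, this is at most $Cn\sqrt{kTL}$. Otherwise $\mathcal R_T\le T\le n\sqrt{kTL}$. Finally, $n\le2d$ and $k\le C(d+\log(L/\delta))$. ∎

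## 7 Analysis and proof of main lemmas

### 7.1 Proof of Lemma 6.4

**The bonus.** Write $M=M_t$. We have
$$0\le\|u\|_{S'}-\|u\|_S\le\alpha_t\frac{\|u\|_M^2}{\|u\|_S}\le\alpha_t\|Mu\|_{S^{-1}}.$$
By Cauchy–Schwarz and Lemma 2.1,
$$\Big(\sum_uq_t(u)\|Mu\|_{S^{-1}}\Big)^2\le n\sum_uq_t(u)\frac{u^\top MS^{-1}Mu}{\|u\|_M}=n\operatorname{tr}(S^{-1}M).$$
Hence $\bar b_t\le\Lambda\sqrt{kn\alpha_t\tau_t}\le c_t$.

**Determinants.** Since $\tau_t\le1$, round $t$ increases $\log\det S$ by an amount between $\tau_t/2$ and $\tau_t$. Thus $\det B_i\le e\,8^n\det A_i\le25^n\det A_i$. All matrices of the epoch are therefore admissible, and $\sum_t\tau_t\le2n\log25\le7n$.

**Conditions (A) and (B).** The function $g_t$ is positively homogeneous, and (A) follows from part 2 of Lemma 4.3.

For (B), use coordinates in which $S=I$. Then $S'=I+Z$ with $0\preceq Z\preceq\tau_tI$. At a unit vector $a$, the gradient of $\|a\|_{S'}-|a|$ is
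$$\frac{a+Za}{\sqrt{1+a^\top Za}}-a,$$
which has norm at most $2\tau_t$. So, with respect to $\|\cdot\|_S$, the function $b_t$ has Lipschitz constant at most $2\Lambda\sqrt k\,\tau_t\le2\sqrt{\tau_t/n}$.

Since $S\succeq S^\circ$, we also have
$$|\bar b_ta_0|\le\frac{c_t\|a\|_S}{\Lambda\sqrt{kn^3}}\le\sqrt{\tau_t/n}\,\|a\|_S.$$
Thus $g_t-r_t$ is $3\sqrt{\tau_t/n}$-Lipschitz. Condition (B) follows from part 3 of Lemma 4.3, because $r_t=0$ unless $\alpha_t=1$.

**Condition (C).** In one round, $v_t(a)\le(2C_0+18)\varepsilon\|a\|_S^2\le\|a\|_S^2/(72k)$. Over the epoch, $\sum_t\alpha_tM_t\preceq B_i$ and $\sum_t\tau_t\le7n$. Hence $\sum_tv_t(a)\le(2C_0+126)\|a\|_{B_i}^2$. ∎

### 7.2 Proof of Lemma 6.5

In every round,
$$\mathbb E_tf_t(x_t)-f_t(u)\le\mathbb E_tr_t(u)+c_t\le\mathbb E_tg_t(u)-b_t(u)+2c_t.$$
If $\alpha_t=1$, the first inequality follows from Lemma 4.3. If $\alpha_t<1$, it holds because $r_t=0$ and $c_t=1$.

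Within epoch $i$ the bonuses telescope. By Lemma 5.1 and $C_2\le\Lambda/4$, the sum of $\mathbb E_tg_t(u)-b_t(u)$ over the epoch is at most
$$\Lambda\sqrt k\Big(\|u\|_{A_i}-\tfrac34\|u\|_{B_i}\Big).$$
Sum over $i\le m$, using $\|u\|_{A_{i+1}}\le\frac12\|u\|_{B_i}+\|u\|_{S^\circ}$ and $\Lambda\sqrt k\,\|u\|_{S^\circ}\le W$. ∎

### 7.3 Proof of Lemma 6.6

Suppose epoch $m=m_*$ is started. The left side in Lemma 6.5 is at least $-T$, and $c_t\le1$. So $\Lambda\sqrt k\,\|u\|_{B_m}\le12T+4mW$ for all $u\in\mathcal U$. Squaring and averaging over the distribution that defines $\Sigma$ gives
$$\tfrac1n\operatorname{tr}\big((S^\circ)^{-1}B_m\big)\le(12T/W+4m)^2\le(12e^{m/20}+4m)^2,$$
where we used $T/W\le e^L$.

On the other hand, $\det A_{i+1}\ge4^{-n}\det B_i\ge2^n\det A_i$ for $i<m$. By the arithmetic–geometric mean inequality, the left side above is at least $2^{m-1}$. This is impossible for $m\ge20$. ∎

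## 8 The lower bound

We return to $\mathbb R^d$. By John's theorem we may assume $\mathbb B\subseteq\mathcal K\subseteq d\mathbb B$, where $\mathbb B$ is the unit ball. The adversary draws a hidden point $\theta$ uniformly from $\mathbb B$, and every loss is minimized at $\theta$.

We may assume that $T$ exceeds a large universal constant. Otherwise $d$ and $T$ are bounded, and it suffices to use $f_1(x)=|x-\theta|/(2d)$ followed by constant losses, since $\mathbb P(|x_1-\theta|\ge1/5)\ge4/5$.

For a small universal constant $c_0>0$, set
$$\sigma_*=T^{-1/50},\qquad\beta_0=10^{-4},\qquad\Delta=c_0\sqrt{d^5\log T/T}.$$

### 8.1 The adversary

Before each round the adversary publishes a *hint* $\zeta=(m,\sigma)$ from $\mathcal Z=\mathbb B\times[\beta_0\sigma_*,1]$. The hint gives a location and a scale for $\theta$. Allowing the learner to see hints only strengthens the lower bound. Define
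$$\psi_\zeta(\theta)=\frac d2\log\sigma+\frac{d\,|\theta-m|^2}{\sigma^2}.$$

**Lemma 8.1 (Hints).** For any law $\rho$ of $\theta$ on $\mathbb B$, there is a way to draw $\zeta$ given $\theta$ such that, for all $\zeta'\in\mathcal Z$,
$$I(\theta;\zeta)+\mathbb E\psi_\zeta(\theta)\le\mathbb E\psi_{\zeta'}(\theta).\tag{7}$$
Moreover, almost surely, for all $\zeta'\in\mathcal Z$,
$$\mathbb E\big[e^{\psi_\zeta(\theta)-\psi_{\zeta'}(\theta)}\,\big|\,\zeta\big]\le1.\tag{8}$$

*Proof.* For a probability measure $\lambda$ on $\mathcal Z$, put $Z_\lambda(\theta)=\int e^{-\psi_\zeta(\theta)}\lambda(d\zeta)$. Choose $\lambda$ to maximize $\int\log Z_\lambda\,d\rho$. This objective is jointly continuous in $(\rho,\lambda)$ on compact spaces of measures. So a maximizer exists and can be chosen measurably in $\rho$.

Perturbing $\lambda$ toward a point mass gives
$$\int\frac{e^{-\psi_{\zeta'}}}{Z_\lambda}\,d\rho\le1\qquad\text{for all }\zeta'.$$
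The left side has $\lambda$-average one, so equality holds $\lambda$-almost everywhere.

Draw $\zeta$ from $e^{-\psi_\zeta(\theta)}\lambda(d\zeta)/Z_\lambda(\theta)$. Its marginal is $\lambda$, and the posterior of $\theta$ is $(e^{-\psi_\zeta}/Z_\lambda)\rho$. This proves (8). The left side of (7) equals $-\int\log Z_\lambda\,d\rho$, so (7) follows by comparing $\lambda$ with the point mass at $\zeta'$. ∎

Given a hint $(m,\sigma)$, define
$$R=\frac{|\theta-m|^2}{\sigma^2}+\frac1d,\qquad Q(x)=\frac{|x-\theta|^2}{\sigma^2},$$
$$h(x)=\big(\sqrt R-\sqrt{Q(x)}\big)_+^2,\qquad \phi(x)=\frac{|x-m|^2}{\sigma^2}-h(x).$$

**Lemma 8.2 (Hidden minimizer).** The function $\phi$ is convex, $\phi(\theta)=-1/d$, and
$$\phi(x)-\phi(\theta)\ge\frac1d\min\big\{1,\sqrt{Q(x)/R}\big\}.\tag{9}$$
If (8) holds and $\sigma\ge\sigma_*$, then for every fixed $x$,
$$\mathbb P\big(Q(x)\le\beta_0^2R\mid\zeta\big)\le0.03,\qquad \mathbb E[h(x)^4\mid\zeta]\le Cd^{-8}.\tag{10}$$

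*Proof.* Write $Q=Q(x)$. The function $|x-m|^2/\sigma^2-Q$ is affine in $x$. The function $r\mapsto r^2-(\sqrt R-r)_+^2$ is convex and nondecreasing on $[0,\infty)$. Hence $\phi$ is convex, and $\phi(\theta)=-1/d$ by substitution.

If $Q\ge R$, then $\phi(x)\ge0$. Otherwise,
$$\phi(x)+\frac1d=\frac{2\langle x-\theta,\theta-m\rangle}{\sigma^2}+2\sqrt{RQ}\ge2\sqrt Q\Big(\sqrt R-\sqrt{R-1/d}\Big)\ge\frac1d\sqrt{Q/R}.$$
This proves (9).

Let $x'$ be the projection of $x$ onto $\mathbb B$, so that $|\theta-x'|\le|\theta-x|$. For $\beta\in[\beta_0,1]$, inequality (8) with $\zeta'=(x',\beta\sigma)$ gives
$$\mathbb E\big[e^{d(R-Q/\beta^2)}\mid\zeta\big]\le e\,\beta^{d/2}.\tag{11}$$
Taking $\beta=\beta_0$ and applying Markov's inequality proves the first part of (10).

For the second part we may assume $Q<R$, since otherwise $h(x)=0$. There are two cases.

- If $Q\ge0.1$, then $h(x)\le\frac52(R-Q)^2$, so $h(x)^4\le Cd^{-8}e^{d(R-Q)}$.
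- If $Q<0.1$, then $h(x)\le R-Q$, so $h(x)^4\le24e^{d(R-Q)}\le24e^{0.3d}e^{d(R-4Q)}$.

Now use (11) with $\beta=1$ and $\beta=1/2$:
$$\mathbb E[h(x)^4\mid\zeta]\le Cd^{-8}+Ce^{0.3d}2^{-d/2}.$$
The last term decays exponentially in $d$, because $\frac12\log2>0.3$. ∎

**The losses.** In round $t$, the adversary computes the posterior of $\theta$ given all earlier hints, actions and observed losses. It draws $\zeta_t=(m_t,\sigma_t)$ by applying Lemma 8.1 to this posterior. This defines $R_t,Q_t,h_t$ and $\phi_t$. It then plays
$$f_t=\begin{cases}\frac12+\Delta\phi_t+N_t,&\sigma_t\ge\sigma_*,\\[2pt] \frac12,&\sigma_t<\sigma_*.\end{cases}$$
The offsets $N_t\in[-1/4,1/4]$ are independent, with density $p(y)\propto(1/16-y^2)_+^2$.

These losses are convex and Lipschitz on $\mathcal K$. They take values in $[0,1]$, because for $\sigma_t\ge\sigma_*$ and $T\ge d^{10}$,
$$\Delta|\phi_t|\le\frac{4d^2\Delta}{\sigma_*^2}\le4c_0T^{-1/100}\sqrt{\log T}\le\frac14.$$
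The same estimate gives $0\le\Delta h_t\le1/2$ on $\mathcal K$.

**Lemma 8.3 (One observation).** If $N$ has density $p$ and $U\in[0,1/2]$ is independent of $N$, then $I(U;N-U)\le C(\mathbb EU^4)^{1/2}$.

*Proof.* Put $\gamma=(\mathbb EU^4)^{1/2}$, which we may assume is positive. Since $\sqrt p$ is Lipschitz,
$$|p(y+u)-p(y)|\le C\big(u\sqrt{p(y)}+u^2\big).$$
By $\log z\le z-1$, the relative entropy of $p(\cdot+u)$ with respect to the density $(p+\gamma)/(1+2\gamma)$ on $[-1,1]$ is at most
$$\int_{-1}^1\frac{(p(y+u)-p(y)-\gamma)^2}{p(y)+\gamma}\,dy\le C\Big(u^2+\frac{u^4}{\gamma}+\gamma\Big).$$
Mutual information is at most the average relative entropy to any fixed law. Averaging over $U$ completes the proof. ∎

### 8.2 Proof of Theorem 6.2

**Step 1: the learner gains little information.** Let $\mathcal G_t$ consist of the learner's random seed, the hints $\zeta_1,\dots,\zeta_t$, and the losses observed before round $t$. The action $x_t$ is a function of $\mathcal G_t$. The seed enters the likelihood of $\theta$ only through the actions, so conditioning on it does not change the adversary's posterior. Define
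$$\Psi_t=I(\theta;\mathcal G_t)+\mathbb E\psi_{\zeta_t}(\theta).$$

Inequality (7) with $\zeta'=(0,1)$ gives $\Psi_1\le d$. Given $\mathcal G_t$, the observation in round $t$ is either constant, or a known shift of $N_t-\Delta h_t(x_t)$. By (10) and Lemma 8.3, it adds at most $C\Delta^2/d^4$ to the mutual information. By (7) with $\zeta'=\zeta_t$, publishing the next hint causes no further increase in $\Psi$. Hence
$$\Psi_t\le d+CT\Delta^2/d^4=d+Cc_0^2\,d\log T.\tag{12}$$

**Step 2: the scale rarely becomes small.** The entropy of $\theta$ is $\log\operatorname{vol}\mathbb B\ge\frac d2\log(4/d)$, since $\mathbb B$ contains a cube of side $2/\sqrt d$. Its conditional entropy given $\mathcal G_t$ is at most the cross-entropy with a Gaussian of mean $m_t$ and covariance $\sigma_t^2I/(2d)$, namely
$$\mathbb E\Big[\frac d2\log\frac{\pi\sigma_t^2}{d}+\frac{d\,|\theta-m_t|^2}{\sigma_t^2}\Big].$$
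Subtracting, and adding $\mathbb E\psi_{\zeta_t}(\theta)$, gives $\Psi_t\ge\frac d2\mathbb E\log(1/\sigma_t)$. For small $c_0$ and large $T$, inequality (12) then yields
$$\mathbb E\log(1/\sigma_t)\le\frac{\log T}{1000}.$$
Since $\sigma_t\le1$, Markov's inequality gives $\mathbb P(\sigma_t<\sigma_*)\le0.05$.

**Step 3: the regret.** Call round $t$ *costly* if $\sigma_t\ge\sigma_*$ and $Q_t(x_t)>\beta_0^2R_t$. By Step 2 and (10), each round fails to be costly with probability at most $0.08$. By Markov's inequality, with probability at least $0.84$, at least half of the rounds are costly.

By (9), the difference $f_t(x_t)-f_t(\theta)$ is nonnegative in every round, and is at least $\beta_0\Delta/d$ in a costly round. Thus $\mathcal R_T\ge0$ always, and with probability at least $0.84$,
$$\mathcal R_T\ge\frac{\beta_0\Delta T}{2d}=\frac{\beta_0c_0}{2}\,d^{3/2}\sqrt{T\log T}.\qquad∎$$
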